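# Tighter bounds on the vaccine challenge effect when the placebo does not wane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The challenge effect measures vaccine protection against a controlled exposure given after a period of isolation. Janvin and Stensrud (2025) bounded it using data from an ordinary randomized trial. We show that their lower bound can be improved under two conditions that they also consider: their causal graph, and no waning of placebo. The improvement is strict whenever placebo incidence has fallen from an earlier level, and it can be arbitrarily large. The new bound is explicit for two time intervals and is the value of a small linear program in general. We also tighten the upper bound under a sensitivity assumption on the persistence of susceptibility. Both bounds are sharp under an explicit low-incidence condition. Finally, the upper bound survives natural immunity from undetected infections, provided that exposure is unconfounded, the placebo does not wane, and past exposure does not raise susceptibility.

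## 1. Introduction

Two kinds of causal statements about waning are available from a trial that does not record exposure. The first is a bound. Building on Stensrud and Smith (2023), Janvin and Stensrud (2025), hereafter JS, defined the challenge effect and bounded it. Their Theorem 1 is sharp for two intervals under their Assumptions 1–5, and their Appendix E gives bounds for more intervals.

The second is a test. Perényi, Janvin and Stensrud (2025) showed that the incidence ratio is constant in time if nobody's response to a challenge changes. Their main text also describes two-interval refinements, given in appendices, that use expert knowledge of exposure probabilities or monotone individual responses. Musta and Mooij (2025) caution that survival curves alone do not determine whether protection wanes in individuals. Our estimand, like that of JS, is a population quantity.

The bounds of JS let the depletion of susceptible individuals reach its extremes in each arm separately. Yet both arms share one exposure process, and the placebo arm constrains that process if the placebo does not wane. In this work we use that constraint to obtain three results.

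1. Under the graph of JS and no waning of placebo, we raise their lower bound, for any number of intervals. This needs neither monotone responses nor knowledge of exposure probabilities. An optional sensitivity parameter lowers their upper bound. Under a low-incidence condition, the resulting interval is exactly the identified set (Theorem 1).
2. The upper bound does not need the exposure effect restriction of JS, which natural immunity can violate. With unconfounded exposure and no waning of placebo, it suffices that past exposure does not raise susceptibility (Theorem 2).
3. If each person's response is constant under placebo and can only deteriorate under vaccine, we find the joint identified set of the whole waning curve (Proposition 1).

The monotone two-interval case is close to the results of Perényi et al., and we claim no novelty for it.

### 1.1 Motivating example: a vaccine against *Helicobacter pylori*

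In the trial of Zeng et al. (2015), estimated efficacy was about 0.72 during the first eight months and about 0.71 during the next four. The estimated JS bounds on the later challenge effect are $[0.03, 0.92]$, which allows an almost complete loss of protection. Is such a loss compatible with a placebo that does not wane? Under the graph of JS, the estimated bounds become $[0.43, 0.92]$.

## 2. Observed data structure

Individuals are randomized to vaccine ($A=1$) or placebo ($A=0$) and followed over intervals $1,\dots,K$, without interference. Let $Y_k$ indicate that the outcome has occurred by the end of interval $k$, with $Y_0=0$ and $\Delta Y_k=Y_k-Y_{k-1}$. All statements are conditional on a level of the baseline covariates $L$ in which both arms have positive probability. Write

$$p_k=\Pr(\Delta Y_k=1\mid A=0),\qquad v_k=\Pr(\Delta Y_k=1\mid A=1),$$

and assume that these are positive. The cumulative incidences are $P_k=\sum_{j\le k}p_j$ and $V_k=\sum_{j\le k}v_j$, with $P_0=V_0=0$. The exposure indicator $E_k$ is unmeasured. We write $[x]_+=\max(x,0)$.

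## 3. Questions and estimands of interest

Let $S_k^a=\Delta Y_k^{a,\bar e_{k-1}=0,e_k=1}$ be the outcome under treatment $a$, isolation before interval $k$, and challenge in interval $k$. The challenge effect is

$$\mathrm{VE}_k^{\mathrm{challenge}}=1-r_k,\qquad r_k=\frac{E[S_k^1]}{E[S_k^0]}. \tag{1}$$

JS showed that $r_1=v_1/p_1$ and that, for $k\ge2$,

$$1-\frac{V_k}{p_k}\ \le\ \mathrm{VE}_k^{\mathrm{challenge}}\ \le\ 1-\frac{v_k}{P_k}. \tag{2}$$

### 3.1 Exposure interventions

Let $X_k^a=E_k^{a,\bar e_{k-1}=0}$ be the natural exposure in interval $k$ after isolation until then.

**Assumption 1** (No treatment effect on exposure in the unexposed). $X_k^0=X_k^1$ for all $k$.

We denote the common value by $X_k$. Let $D$ be the first $k$ with $X_k=1$, and set $D=\infty$ if there is none.

**Assumption 2** (Consistency and exposure necessity). No outcome occurs before interval $D$. If $A=a$ and $D=k$, then $\Delta Y_k=S_k^a$.

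A person who has never been exposed has in effect been isolated. The first natural exposure therefore acts as the challenge in (1).

## 4. Identification

### 4.1 Identification assumptions

**Assumption 3** (Exchangeability). For each $a$, the three quantities $A$, $(X_1,\dots,X_K)$ and $(S_1^a,\dots,S_K^a)$ are mutually independent.

Dependence over time within either vector is unrestricted.

**Assumption 4** (No waning of placebo). $E[S_k^0]=m$ for all $k$, where $m$ is unknown.

This is Assumption 6 of JS, stated for $K$ intervals. They use it to bound their relative challenge effect $\psi=r_1/r_2$. It restricts means only.

**Assumption 5** (No carry-over). If $A=a$ and $Y_{k-1}=0$, then $\Delta Y_k=X_kS_k^a$.

Assumptions 1–3 and 5 yield exactly the same observed distributions and challenge risks as the graph in Figure 1 of JS with exposure necessity (Appendix A). That graph implies the exchangeability and exposure effect conditions in their Theorem 1, and it is stronger than those conditions. It allows leaky and all-or-nothing protection (Smith et al., 1984), with arbitrary heterogeneity.

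Now fix a target interval $k\ge2$ and a number $\delta\in[0,1]$.

**Assumption 6** (Persistence of susceptibility). $\Pr(S_k^1=0\mid Y_{k-1}=1,A=1)\le\delta$.

That is, among vaccine recipients who had the outcome before interval $k$, at most a fraction $\delta$ would have resisted a challenge at $k$ after isolation. For $\delta=1$ the assumption is empty. For $\delta<1$ it is a cross-world sensitivity assumption. It holds with $\delta=0$ if a susceptible vaccine recipient always stays susceptible.

### 4.2 Identification results

Define

$$B_k(\delta)=\max_{1\le i\le k}\frac{V_i-\delta V_{k-1}}{P_i}. \tag{3}$$

Let $h$ be the largest $i\in\{0,\dots,k-1\}$ with $P_i<p_k$, and put $q_j=\max(p_j,p_k)$. Let $R_k$ be the maximum of $n_{h+1}+\dots+n_k$ over all $n_j\ge0$ such that

$$\sum_{j=h+1}^k\big[\,n_j(q_j-P_i)-v_j\,\big]_+\ \le\ V_h-V_i\qquad\text{for } i=0,\dots,h. \tag{4}$$

The constraint with $i=h$ bounds every $n_j$, so the maximum exists. Introducing a variable for each positive part gives a linear program of size $O(k^2)$.

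**Theorem 1.**

(a) *Under Assumptions 1–6,*

$$1-R_k\ \le\ \mathrm{VE}_k^{\mathrm{challenge}}\ \le\ 1-B_k(\delta).$$

(b) *Suppose that the observed distribution satisfies*

$$P_K\cdot\max\Big\{K,\ \sum_{j=1}^K\frac{v_j}{p_j}\Big\}\le1. \tag{5}$$

*Then every number in $[1-R_k,\,1-B_k(\delta)]$ equals $\mathrm{VE}_k^{\mathrm{challenge}}$ under some law that satisfies Assumptions 1–6 and reproduces the observed distribution in all $K$ intervals.*

The proof is in Appendices B and C. The observed incidences are bilinear in the unknown laws of exposure and susceptibility, so the linear programming method of Balke and Pearl (1997) does not apply directly. The main step shows that a one-parameter family of nested exposure processes attains every possible value.

For $K=2$ and $v_j\le p_j$, condition (5) asks only that at most half of the placebo recipients have the outcome. If $B_k(\delta)>R_k$, the observed distribution refutes the assumptions.

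**Corollary 1** (Comparison with (2)).

(i) *$B_k(1)=v_k/P_k$, and $B_k(\delta)>v_k/P_k$ for every $\delta<1$.*

(ii) *We have*

$$R_k\ \le\ \min_{0\le i\le h}\ \sum_{j=i+1}^k\frac{v_j}{\max(p_j,p_k)-P_i}\ \le\ \frac{V_k}{p_k}. \tag{6}$$

*The first inequality is an equality if $p_k\le p_1$ or if $p_k=\max_{j\le k}p_j$. The second is strict if $p_j>p_k$ for some $j<k$.*

(iii) *In particular,*

$$R_2=\begin{cases}\dfrac{v_1}{p_1}+\dfrac{v_2}{p_2}, & p_2\le p_1,\\[3mm] \min\Big\{\dfrac{v_1+v_2}{p_2},\ \dfrac{v_2}{p_2-p_1}\Big\}, & p_2>p_1.\end{cases} \tag{7}$$

Suppose that an epidemic recedes, so that $p_2/p_1\to0$ while the ratios $v_j/p_j$ stay fixed. The lower bound in (2) then tends to $-\infty$, whereas $1-R_2$ does not move. This does not contradict the sharpness result of JS, which concerns a larger model that omits Assumption 4. Since $r_1$ is identified, Theorem 1 also gives $r_1/R_2\le\psi\le r_1/B_2(\delta)$, and these bounds are sharp under (5).

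Next we drop Assumption 5. It fails if an exposure that causes no recorded outcome confers immunity or changes behavior. JS point out that these mechanisms also threaten their exposure effect restriction, on which their proof of (2) rests.

**Theorem 2.** *Suppose that Assumptions 1–4 and 6 hold, and that*

$$\Delta Y_k\le S_k^1\quad\text{whenever } A=1. \tag{8}$$

*Then $\mathrm{VE}_k^{\mathrm{challenge}}\le1-B_k(\delta)$. In particular, the upper bound in (2) holds. The value $1-B_k(\delta)$ is attained if (5) holds and $B_k(\delta)\le R_k$.*

Condition (8) says that earlier exposure does not make a resistant vaccine recipient susceptible. Acquired immunity may be of any strength in either arm. Behavior after the first exposure may depend on treatment and on susceptibility. The upper bound is the one that provides evidence of waning, so that evidence is robust to these mechanisms.

Finally, we consider all-or-nothing protection that is lost at an arbitrary random time. Kanaan and Farrington (2002) study related parametric models.

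**Proposition 1.** *Consider the model given by Assumptions 1–5 together with $S_1^0=\dots=S_K^0$ and $S_1^1\le\dots\le S_K^1$. The vectors $(r_1,\dots,r_K)$ compatible with the observed distribution are exactly those satisfying*

$$r_1\le\dots\le r_K\le\frac1{P_K}\qquad\text{and}\qquad\frac{V_j}{P_j}\le r_j\le\frac{v_j}{p_j}\ \text{ for all } j. \tag{9}$$

This result does not need (5). Theorem 2 is proved in Appendix B, and Corollary 1 and Proposition 1 in Appendix D.

## 5. Estimation

The bounds depend only on the two cumulative incidence curves. Under independent censoring, these can be replaced by Kaplan–Meier estimates or by the summary-data estimates of JS. Given a confidence region for $(p_j,v_j)_{j\le k}$, the union of the intervals in Theorem 1 over that region covers the challenge effect with at least the same probability.

By (6), the simpler bound $1-\sum_{j\le k}v_j/p_j$ is also valid under Assumptions 1–5. It requires only interval-specific incidence ratios.

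## 6. Examples

For the *H. pylori* trial we use the counts quoted by Perényi et al. (2025).

| Period | Placebo: cases / person-years | Vaccine: cases / person-years |
|---|---|---|
| Months 0–8 | 36 / 1416 | 10 / 1403.6 |
| Months 8–12 | 14 / 673.6 | 4 / 670.7 |

Multiplying rates by interval lengths gives $(p_1,p_2)\approx(0.01695,0.00693)$ and $(v_1,v_2)\approx(0.00475,0.00199)$. These values satisfy (5).

For the synthetic RTS,S/AS01 malaria data, Appendix H of JS reports a first-interval efficacy of $0.57$ and bounds $[-0.52,0.59]$. These rounded values give $(p_1,v_1,v_2)/p_2\approx(1.32,0.57,0.95)$, which determines our bounds on $\mathrm{VE}_2^{\mathrm{challenge}}$.

| Data | Lower (JS) | Lower (new) | Upper, $\delta=1$ (JS) | Upper, $\delta=1/2$ | Upper, $\delta=0$ |
|---|---|---|---|---|---|
| *H. pylori* | 0.03 | 0.43 | 0.92 | 0.82 | 0.72 |
| RTS,S/AS01 | −0.52 | −0.38 | 0.59 | 0.47 | 0.35 |

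These are point estimates and ignore sampling error. In the first example, the unequal interval lengths make it less certain that exposure means the same thing in both intervals. In the second, natural immunity makes Assumption 5, and hence the lower bound, doubtful. The upper bound is covered by Theorem 2, and it falls below $0.57$ once $\delta$ is less than about $0.9$.

In the main BNT162b2 analysis of JS, placebo incidence rose between the two intervals, and our bounds with $\delta=1$ equal theirs.

## 7. Discussion

In the graph of JS, a placebo that does not wane limits how much protection can have been lost. Under (5), it does not improve their upper bound. Stronger evidence of waning therefore needs further information, such as a value $\delta<1$.

Two questions remain open. When (5) fails, the bounds of Theorem 1 are valid, but we have not shown them to be sharp. Also, Theorem 1 treats one interval at a time, and we have found the joint identified set only in the model of Proposition 1.

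## Appendix A. Relation to the causal graph

Consider Figure 1 of JS, extended to $K$ intervals. Given $L$, treatment $A$ and two unmeasured variables $U_E,U_Y$ are mutually independent. The other parents of $E_j$ are $U_E$ and past outcomes. The other parents of $\Delta Y_j$ are $A$, $E_j$, $U_Y$ and past outcomes. Suppose that the outcome cannot occur in an interval without exposure.

For a person who is event-free at the start of interval $j$, let $\pi_j(U_E)$ be the probability of exposure, and let $s_j^a(U_Y)$ be the risk upon exposure in arm $a$. The g-formula gives

$$\Pr(\Delta Y_j=1\mid A=a)=E\Big[\pi_js_j^a\prod_{i<j}(1-\pi_is_i^a)\Big],\qquad E[S_j^a]=E[s_j^a].$$

Given $(A,U_E,U_Y)$, draw independent variables $X_j\sim\mathrm{Ber}(\pi_j)$ and $S_j^a\sim\mathrm{Ber}(s_j^a)$, and define outcomes by Assumption 5. This law satisfies Assumptions 1–3 and 5 and reproduces both displayed quantities. Hence Theorem 1 with $\delta=1$ applies under the single-world reading of the graph used by JS, together with Assumption 4.

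Conversely, take a law satisfying Assumptions 1–3 and 5. Make $A$, $X$, $S^0$ and $S^1$ mutually independent. This changes neither the observed distribution nor the challenge risks. Set $U_E=X$, $U_Y=(S^0,S^1)$, $E_j=X_j$ and $\Delta Y_j=(1-Y_{j-1})E_jS_j^A$. This is a structural model for the graph. It satisfies the exposure effect restriction of JS because $\Delta Y_j\le X_jS_j^A\le Y_j$.

## Appendix B. Validity of the bounds

Assumptions 1–4 give $p_j\ge\Pr(D=j,S_j^0=1)=m\Pr(D=j)$. Hence

$$m\Pr(D\le i)\le P_i\qquad\text{for all } i. \tag{10}$$

Also $m>0$, because $p_1=m\Pr(D=1)$ is positive.

### B.1 Proof of Theorem 2 and of the upper bound in Theorem 1(a)

Assumption 5 implies (8), so we work under the assumptions of Theorem 2. By (8) and Assumption 6,

$$\Pr(Y_k=1,S_k^1=0\mid A=1)=\Pr(Y_{k-1}=1,S_k^1=0\mid A=1)\le\delta V_{k-1}.$$

For $1\le i\le k$, the event $Y_i=1$ implies both $D\le i$ and $Y_k=1$. Splitting on $S_k^1$, and using Assumption 3 and (10), we get

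$$V_i\le\Pr(D\le i)\,m\,r_k+\delta V_{k-1}\le r_kP_i+\delta V_{k-1}.$$

Thus $r_k\ge B_k(\delta)$. The attainment claim in Theorem 2 follows from Theorem 1(b). ∎

### B.2 Proof of the lower bound in Theorem 1(a)

We construct a feasible point of (4) with sum $r_k$. Let $\sigma^a=\{j:S_j^a=1\}$. For each fixed $\sigma\subseteq\{1,\dots,K\}$, put

$$\nu(\sigma)=\frac{\Pr(\sigma^1=\sigma)}{m},\qquad z_i(\sigma)=m\Pr(X_j=1\text{ for some }j\in\sigma\text{ with }j\le i),$$

and let $y_i=z_i-z_{i-1}\ge0$. By Assumptions 3–5,

$$\sum_\sigma\nu(\sigma)y_j(\sigma)=v_j,\qquad\sum_{\sigma\ni k}\nu(\sigma)=r_k.$$

We use three facts:

- $z_i(\sigma)\le P_i$, by (10).
- $y_j(\sigma)=0$ if $j\notin\sigma$.
- If $j\in\sigma$, then $z_j(\sigma)\ge m\Pr(X_j=1)=\Pr(X_jS_j^0=1)\ge p_j$.

Fix $\sigma\ni k$, and let $q^*$ be the largest $q_j$ with $j\in\sigma$ and $h<j\le k$. The third fact gives $z_k\ge q^*$. The first gives $z_h\le P_h<q_j$ for every $j$. With the second fact, these yield

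$$\sum_{j=h+1}^k\frac{y_j}{q_j-z_h}\ \ge\ \frac{z_k-z_h}{q^*-z_h}\ \ge\ 1.$$

Normalizing the summands gives weights $\theta_j(\sigma)\ge0$, for $h<j\le k$, that sum to one and satisfy $\theta_j(q_j-z_h)\le y_j$. Set $\theta_j(\sigma)=0$ if $k\notin\sigma$, and define $n_j=\sum_\sigma\nu(\sigma)\theta_j(\sigma)$. Then $\sum_jn_j=r_k$.

For $0\le i\le h$ and every $\sigma$,

$$\theta_j(q_j-P_i)\ \le\ y_j+\theta_j(z_h-P_i)\ \le\ y_j+\theta_j(z_h-z_i).$$

Summing against $\nu$ gives

$$n_j(q_j-P_i)-v_j\ \le\ \sum_\sigma\nu(\sigma)\,\theta_j(\sigma)\,\{z_h(\sigma)-z_i(\sigma)\}.$$

The right side is nonnegative, so it also bounds the positive part of the left side. Its sum over $j$ is at most $\sum_\sigma\nu(\sigma)\{z_h(\sigma)-z_i(\sigma)\}=V_h-V_i$. Therefore (4) holds, and $r_k\le R_k$. ∎

## Appendix C. Proof of Theorem 1(b)

### C.1 A family of exposure processes

For $t\in[p_k,P_k]$, define

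$$x_j=x_j(t)=\max\{p_j,\min(P_j,t)\},\qquad j=1,\dots,K.$$

Then $p_j\le x_j\le P_j$ and $x_k=t$. Set $m=P_K$, draw $W$ uniformly on $(0,m]$, and let $X_j=I(W\le x_j)$.

For a set $\sigma$, let $\ell_j(\sigma)$ be the largest $x_i$ with $i\in\sigma$ and $i\le j$, or $0$ if there is no such $i$. Put

$$c_j(\sigma)=\ell_j(\sigma)-\ell_{j-1}(\sigma)=I(j\in\sigma)\,[x_j-\ell_{j-1}(\sigma)]_+.$$

Under Assumption 5, a person who is susceptible exactly in the intervals $\sigma$ has the outcome in interval $j$ with probability $c_j(\sigma)/m$.

We seek nonnegative measures $\nu_0,\nu_1$ on the nonempty subsets of $\{1,\dots,K\}$ such that, for all $j$,

$$\sum_\sigma\nu_0(\sigma)c_j(\sigma)=p_j,\qquad\sum_{\sigma\ni j}\nu_0(\sigma)=1,\qquad\sum_\sigma\nu_1(\sigma)c_j(\sigma)=v_j. \tag{11}$$

A set with least element $j$ has $c_j=x_j\ge p_j$. So (11) forces the total masses to satisfy $|\nu_0|\le K$ and $|\nu_1|\le\sum_jv_j/p_j$. By (5), $m|\nu_a|\le1$.

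We may therefore let $\sigma^a$ equal each nonempty $\sigma$ with probability $m\nu_a(\sigma)$, and be empty otherwise. Take $A,W,\sigma^0,\sigma^1$ independent, and define outcomes by Assumption 5. This law satisfies Assumptions 1–5, reproduces the observed distribution, and has $r_k=\sum_{\sigma\ni k}\nu_1(\sigma)$.

### C.2 The placebo arm

We build $\nu_0$ by induction, for any $t$. Start with mass one on $\{1\}$. This works for interval 1 because $x_1=p_1$.

Suppose that a measure on subsets of $\{1,\dots,j\}$ satisfies the placebo conditions in (11) through interval $j$. The sets containing $j$ have total mass one, and each has $\ell_j\ge x_j\ge\min(P_j,t)$. Moreover, $x_{j+1}\le p_{j+1}+\min(P_j,t)$. Hence

$$\kappa:=\sum_{\sigma\ni j}\nu_0(\sigma)\,[x_{j+1}-\ell_j(\sigma)]_+\ \le\ p_{j+1}\ \le\ x_{j+1}.$$

Choose $\alpha\in[0,1]$ with $\alpha\kappa+(1-\alpha)x_{j+1}=p_{j+1}$. Move a fraction $\alpha$ of the mass of each $\sigma\ni j$ to $\sigma\cup\{j+1\}$, and put new mass $1-\alpha$ on $\{j+1\}$. The earlier conditions are unchanged, and both conditions now hold for $j+1$.

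### C.3 Reduction for the vaccine arm

Let $\mu$ be a nonnegative measure on the subsets of $\{1,\dots,k\}$ that contain $k$, and put $u_j=\sum_\sigma\mu(\sigma)c_j(\sigma)$. Call $\mu$ *feasible* at $t$ if $u_j\le v_j$ for all $j\le k$. Call it *saturated* if, in addition, $u_k=v_k$ and

$$\sum_{j\le k}(v_j-u_j)=V_i-|\mu|P_i\qquad\text{for some } i\in\{0,\dots,k\}. \tag{12}$$

Suppose that $\mu$ is saturated and $|\mu|\ge B_k(\delta)$. Form $\nu_1$ by adding mass $(v_j-u_j)/x_j$ on $\{j\}$ for each $j\ne k$, noting that $u_j=0$ for $j>k$. Then (11) holds and $r_k=|\mu|$.

In the resulting law, the left side of (12) equals $\Pr(Y_{k-1}=1,S_k^1=0\mid A=1)$. The right side is zero if $i=0$, and is at most $\delta V_{k-1}$ otherwise, by (3). So Assumption 6 holds.

Since $B_k(\delta)\ge v_k/P_k$, it remains to find, for each $r\in[v_k/P_k,R_k]$, a value of $t$ and a saturated measure of mass $r$.

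Every feasible $\mu$ satisfies $|\mu|\le V_k/p_k$, because $\sum_{j\le k}c_j(\sigma)=\ell_k(\sigma)\ge p_k$. The feasible set is therefore compact. Let $M(t)$ be the largest feasible mass at $t$.

**Lemma 1.** *$M(p_k)\ge R_k$.*

*Proof.* At $t=p_k$ we have $x_i=P_i$ for $i\le h$, and $x_j=q_j$ for $h<j\le k$. Let $(n_j)$ satisfy (4), and put $d_j=[n_jq_j-v_j]_+$. Then (4) reads

$$\sum_{j=h+1}^k[d_j-n_jP_i]_+\le V_h-V_i,\qquad i=0,\dots,h. \tag{13}$$

In particular, $d_j\le n_jP_h$.

We use a standard argument for scheduling with release times (cf. Horn, 1974). Regard $d_j$ as work of class $j$, of which $\min(d_j,n_jP_i)$ has been released by the start of interval $i$. In each interval $i=1,\dots,h$, complete as much released work as possible, up to a capacity $v_i$.

Suppose that work remains after interval $h$. Let $i<h$ be the last interval at whose end no released work was waiting, allowing $i=0$. Intervals $i+1,\dots,h$ then ran at full capacity. So the remaining work equals the left side of (13) minus its right side, which is not positive. This is a contradiction, and all work is completed.

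For each class with $n_j>0$, write $n_jw_{j,i}$ for the work completed through interval $i$. Then

$$0=w_{j,0}\le\dots\le w_{j,h},\qquad w_{j,i}\le P_i,\qquad n_jw_{j,h}=d_j,\qquad\sum_jn_j(w_{j,i}-w_{j,i-1})\le v_i.$$

Form a random set for class $j$ by starting from $\{j,k\}$ and adding each $i\in\{1,\dots,h\}$ independently with probability

$$\beta_{j,i}=\frac{w_{j,i}-w_{j,i-1}}{P_i-w_{j,i-1}}\in[0,1].$$

The denominator is positive because $w_{j,i-1}\le P_{i-1}$. Since $E[\ell_i]=(1-\beta_{j,i})E[\ell_{i-1}]+\beta_{j,i}P_i$, induction gives $E[\ell_i]=w_{j,i}$ for $i\le h$.

Let $\mu$ be the sum over classes of $n_j$ times the law of this set. Then $u_i\le v_i$ for $i\le h$. For $h<j\le k$, only class $j$ contributes to $u_j$. This includes $j=k$, because every earlier class $j'$ has $x_{j'}\ge x_k$. Hence

$$u_j=n_j(q_j-w_{j,h})=n_jq_j-d_j\le v_j.$$

So $\mu$ is feasible and has mass $\sum_jn_j$. ∎

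**Lemma 2.** *For each $t\in[p_k,P_k]$, there is a saturated measure of mass $M(t)$.*

*Proof.* Let $g$ be the largest $i\in\{0,\dots,k-1\}$ with $P_i<t$. Then $x_i=P_i$ for $i\le g$, and $x_j\ge t=x_k$ for $g<j\le k$. Among feasible measures of mass $M(t)$, choose one that maximizes

$$\Phi(\mu)=\sum_\sigma\mu(\sigma)\sum_{i\le k}\ell_i(\sigma).$$

If $u_j<v_j$ for some $g<j\le k$, we could add mass on $\{j,k\}$, which increases only $u_j$. This contradicts the definition of $M(t)$. So $u_j=v_j$ for all such $j$, including $j=k$.

Now suppose that $u_i<v_i$ for some $i\le g$, and that a set $\sigma$ of positive mass omits $i$. Replacing $\sigma$ by $\sigma\cup\{i\}$ raises $\ell_i$ from at most $P_{i-1}$ to $P_i$. It lowers no $\ell_j$, and it raises no $c_j$ with $j\ne i$. Moving a small mass in this way therefore preserves feasibility and total mass and increases $\Phi$, a contradiction.

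Thus $u_i<v_i$ implies that every set of positive mass has $\ell_i=P_i$, and so $\sum_{j\le i}u_j=|\mu|P_i$. Equation (12) follows by taking $i$ to be the last index in $\{1,\dots,k\}$ with $u_i<v_i$, or $i=0$ if there is none. ∎

**Lemma 3.** *$M$ is continuous on $[p_k,P_k]$.*

*Proof.* Each $x_j$, and hence each $\ell_j(\sigma)$, is 1-Lipschitz in $t$. If $\mu$ is feasible at $t$, then at $t'$ it has $u_j\le v_j+2|t-t'|V_k/p_k$. Put $C=2V_k/(p_k\min_{j\le k}v_j)$. Then $\mu/(1+C|t-t'|)$ is feasible at $t'$. Thus $M(t)\le(1+C|t-t'|)M(t')$, and the same holds with $t$ and $t'$ exchanged. Since $M$ is bounded, it is continuous. ∎

### C.4 Completion of the proof

Let $r\in[v_k/P_k,R_k]$.

If $r>M(P_k)$, Lemmas 1 and 3 and the intermediate value theorem give a $t$ with $M(t)=r$. Lemma 2 then supplies a saturated measure of mass $r$.

If $r\le M(P_k)$, take $t=P_k$. Every set containing $k$ now has $\ell_k=P_k$, so (12) holds with $i=k$ for every $\mu$. The saturated measures are thus the feasible measures with $u_k=v_k$, and these form a convex set. This set contains the measure with mass $v_k/P_k$ on $\{k\}$. By Lemma 2, it also contains a measure of mass $M(P_k)$. A mixture of the two has mass $r$. ∎

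## Appendix D. Remaining proofs

### D.1 Proof of Corollary 1

(i) The term $i=k$ in (3) equals $\{v_k+(1-\delta)V_{k-1}\}/P_k$. When $\delta=1$, the other terms are not positive.

(ii) Let $(n_j)$ satisfy (4), fix $i\le h$, and put $\varepsilon_j=[n_j(q_j-P_i)-v_j]_+$. Then $n_j\le(v_j+\varepsilon_j)/(q_j-P_i)$ and $q_j\ge p_k$, so

$$\sum_{j=h+1}^kn_j\ \le\ \sum_{j=h+1}^k\frac{v_j}{q_j-P_i}+\frac{V_h-V_i}{p_k-P_i}.$$

For $j\le h$ we have $p_j\le P_h<p_k$, and hence $q_j=p_k$. This proves the first inequality in (6). The term $i=0$ gives the second inequality and the claim about strictness.

If $p_k\le p_1$, then $h=0$, and (4) reduces to $n_j\le v_j/q_j$. The first inequality is then an equality.

If $p_k=\max_{j\le k}p_j$, the middle expression in (6) is $R=\min_{0\le i\le h}(V_k-V_i)/(p_k-P_i)$. Take $n_j=Rv_j/(V_k-V_h)$, so that the $n_j$ sum to $R$. The left side of (4) becomes $[R(p_k-P_i)-(V_k-V_h)]_+$, which is at most $V_h-V_i$. So $R_k\ge R$.

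(iii) For $k=2$, one of the two equality cases in (ii) always applies, and they give (7). ∎

### D.2 Proof of Proposition 1

*Necessity.* The $r_j$ are nondecreasing because the $S_j^1$ are. A placebo recipient can have the outcome only at the first exposure, so $p_j=m\Pr(D=j)$. Thus $m\ge P_K$ and $r_K\le1/m\le1/P_K$. Counting first exposures in the vaccine arm gives $v_j\ge\Pr(D=j)\,m\,r_j=r_jp_j$. In that arm, $Y_j=1$ implies $D\le j$ and $S_j^1=1$, so $V_j\le r_jP_j$.

*Sufficiency.* Let $(r_j)$ satisfy (9), and set $m=P_K$. Draw the following independently of one another and of $A$:

- a time $D$ with $\Pr(D=j)=p_j/m$;
- a variable $U$, uniform on $[0,1]$;
- variables $Z_j\sim\mathrm{Ber}(\alpha_j)$, with $\alpha_j$ chosen below.

Put $X_j=I(D=j)+I(D<j)Z_j$, $S_j^0=I(U\le m)$ and $S_j^1=I(U\le mr_j)$, and define outcomes by Assumption 5. Because $mr_K\le1$, this law lies in the model and has challenge risk ratios $r_j$. Its placebo incidences are $p_j$.

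Suppose that the vaccine incidences before interval $j$ have been matched. Every earlier vaccine case has $D<j$ and $S_j^1=1$. Therefore

$$\Pr(D<j,\ S_j^1=1,\ Y_{j-1}=0\mid A=1)=r_jP_{j-1}-V_{j-1},$$

and the vaccine incidence in interval $j$ is $r_jp_j+\alpha_j(r_jP_{j-1}-V_{j-1})$. By (9), this is at most $v_j$ when $\alpha_j=0$ and at least $v_j$ when $\alpha_j=1$. Some $\alpha_j\in[0,1]$ therefore matches $v_j$, which completes the induction. ∎
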